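# Reaching MIMO Sum Capacity from Imperfect and Delayed Gradient Feedback: The Dimension-Free Exponent Is 3/4

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how much gradient feedback the users of a static Gaussian MIMO uplink need in order to come within $\varepsilon$ nats per receive antenna of sum capacity. Suppose that users have at most $d$ antennas each, share a clock, and receive their gradient matrices with delay at most $D$ and relative error at most $c\,\varepsilon^3/\log^6(3d/\varepsilon)$. We give a distributed form of matrix exponential learning that needs $O((D+1)\,\varepsilon^{-3/4}\log^{6}(3d/\varepsilon))$ slots, for any number of users and receive antennas and any channel matrices. The exponent is optimal among bounds that are polylogarithmic in the size of the system. Indeed, under arbitrarily small adversarial errors, every protocol that accesses the channel only through its gradients needs $\Omega((D+1)\,\varepsilon^{-3/4})$ slots on some system whose size is polynomial in $D$, $1/\varepsilon$ and the inverse error level. The same exponent governs maximum-likelihood quantum state tomography with inexact gradients.

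**Key-words:** Distributed optimization; matrix exponential learning; MIMO; multiple access channels; acceleration; oracle complexity.

## 1 Introduction

The sum capacity of a multi-antenna uplink is the maximum of a log-determinant over the users' signal covariance matrices [1, 2]. In a large network, the users must find this maximum themselves by transmitting, observing feedback and adapting. Every such exchange consumes channel time. The basic question is therefore how many exchanges are needed, and whether their number must grow with the system.

Iterative water-filling [2] updates one user at a time, whereas matrix exponential learning [3] lets all users move together. Coucheney, Gaujal and Mertikopoulos [4] proved that a temperature-adjusted version of the latter converges under noisy and delayed feedback. They also observed numerically that its speed hardly depends on the size of the system, but their theorems give no rate. The finite-time guarantees obtained later [5, 6] allow large random errors or very limited feedback. They are of order $1/\sqrt T$ after $T$ updates, with constants that grow with the number of users.

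A separate line of work obtains rates that do not depend on the data and are only logarithmic in the dimension. Cover's multiplicative algorithm [7] and its relatives have such a $1/T$ rate for optimal design [8], quantum tomography [9] and a class of problems over symmetric cones with one trace constraint [10]; see [11] for a recent synthesis. We know of no faster published rate of this kind for a matrix variable. By analogy with smooth convex optimization [12], one would expect the best possible rate to be $1/T^2$.

We show that, for gradient feedback with small bounded errors, the best dimension-free rate is $T^{-4/3}$ up to logarithms. Theorem 1 attains this rate with a distributed protocol for users who share a clock. Theorem 5 shows that even a central coordinator who sees all the users' gradient estimates cannot do better. The lower bound uses adversarial errors, which may be arbitrarily small but not zero, and it does not cover protocols that use the channel matrices other than through the gradients. In both directions the count is $\varepsilon^{-1/2}$ stages of $\varepsilon^{-1/4}$ exchanges each.

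Several tools are borrowed. The protocol uses the factorization of Burer and Monteiro [13], the Golden–Thompson analysis of matrix exponential updates [14], and the contracting proximal form of acceleration [15]. Treating large gradients by a separate step is an idea from positive linear programming [16]. The lower bound builds on Nesterov's chain [12], on hiding directions by random rotations [17], and on nesting one chain inside another, as in [18]. The new ingredients are an implicit exponential learning step that is a convex problem in the factors, and a family of channels in which the receiver's saturation conceals a chain of linear costs.

## 2 System Model

There are $K$ users and a receiver with $m_0$ antennas. User $k$ has $m_k\le d$ antennas and a fixed channel matrix $H_k\in\mathbb C^{m_0\times m_k}$. We absorb the power budget into $H_k$ and assume $H_k\ne0$. For a profile $Q=(Q_1,\dots,Q_K)$, the received covariance, sum rate and gradients are

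$$W(Q)=I+\sum_kH_kQ_kH_k^\dagger,\qquad \Phi(Q)=\log\det W(Q),\qquad V_k(Q)=H_k^\dagger W(Q)^{-1}H_k .$$

The sum capacity is $\Phi^*=\max_{\mathcal X}\Phi$, where $\mathcal X=\{Q: Q_k\succeq0,\ \operatorname{tr}Q_k=1\}$.

We write $\langle A,B\rangle=\sum_k\operatorname{tr}(A_kB_k)$ for Hermitian profiles and order profiles blockwise. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For $Q\in\mathcal X$, let $\operatorname{loss}(Q)=\Phi^*-\Phi(Q)$ and

$$\operatorname{gap}(Q)=\max_{Q'\in\mathcal X}\langle V(Q),Q'-Q\rangle=\max_{Q'\in\mathcal X}\operatorname{tr}[W(Q)^{-1}W(Q')]-m_0 .\tag{1}$$

Concavity gives $\operatorname{loss}\le\operatorname{gap}$. Since $\Phi$ is a potential for the single user decoding game [4], the gap also bounds the sum of the gains that users could obtain by unilateral deviations.

A *gradient feedback protocol* operates in slots. In slot $n$, user $k$ transmits with a covariance $Q_k(n)\succeq0$ of trace at most one, and later receives a Hermitian estimate $\hat V_k(n)$. We assume:

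(A1) $\|\hat V_k(n)-V_k(Q(n))\|\le\zeta\,\|V_k(Q(n))\|$. The errors are otherwise arbitrary.

(A2) The estimate $\hat V_k(n)$ is available from slot $n+D+1$ at the latest.

The protocol learns about the channel only from these estimates, and it ends by selecting a profile in $\mathcal X$. It is *distributed* if each user relies only on its own estimates.

Exponential learning is a protocol of this kind. So is water-filling, because the Gram matrix of user $k$'s effective channel is $V_k(I-Q_kV_k)^{-1}$. All constants implied by $O(\cdot)$ below are absolute.

## 3 Implicit matrix exponential learning

Our first main result is the following.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $0<\varepsilon\le1$ and $\Lambda=\log(3d/\varepsilon)$, and assume* (A1) *and* (A2) *with $\zeta\le c\,\varepsilon^3/\Lambda^6$. Then a deterministic distributed protocol, whose users share a clock and know $\varepsilon$, $d$ and $D$, finds $Q\in\mathcal X$ with*

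$$\operatorname{loss}(Q)\le\operatorname{gap}(Q)\le\varepsilon m_0$$

*in $O\big((D+1)\,\varepsilon^{-3/4}\Lambda^{6}\big)$ slots, on every channel.*

*Remark.* Neither the running time nor the admissible error depends on $K$, $m_0$, the powers or the channel matrices.

A *probe* consists of transmitting a profile and waiting for its feedback, so it takes at most $D+1$ slots. For a small absolute constant $c_0$, set

$$\theta=c_0\sqrt\varepsilon/\Lambda,\qquad J=\lceil4\log(2/\theta)\rceil,\qquad\sigma=2J\theta,\qquad\alpha=8\sigma .$$

We take $c_0$ small enough that $\alpha\le1/2$, and we put $c=c_0^6$, so that $\zeta\le\theta^6$.

The protocol runs in epochs. During an epoch, half of each user's power is frozen at an *anchor* $Q^0\in\mathcal X$. For any profile $X\succeq0$, define

$$\Omega(X)=W\big(\tfrac12(Q^0+X)\big),\qquad\Psi(X)=\log\det\Omega(X),\qquad G_k(X)=\tfrac12H_k^\dagger\Omega(X)^{-1}H_k .$$

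Thus $G$ is the gradient of the concave function $\Psi$. Each user probes the anchor and sets $\mu_k=2\|\hat V_k\|$.

Since $\Omega(X)\succeq W(Q^0)/2$ and $\sum_k\|V_k(Q^0)\|\le m_0+\operatorname{gap}(Q^0)$, we have

$$0\preceq G_k(X)\preceq\mu_kI,\qquad M:=\sum_k\mu_k\le3\big(m_0+\operatorname{gap}(Q^0)\big).\tag{2}$$

In particular, a probe gives $G_k$ up to an error $\zeta\mu_k$. We will repeatedly use the following comparison, valid for $0<a\le1$:

$$X'\succeq aX\quad\Longrightarrow\quad\Omega(X')\succeq a\,\Omega(X)\ \text{ and }\ a\,G(X')\preceq G(X).\tag{3}$$

We derive Theorem 1 from three propositions, which are proved in Appendix A.

### 3.1 The implicit step

The data of a step are a base $B\succeq0$, a mass $t>0$ and, for each user, a threshold $c_k$, a stiffness $s_k$ and a Hermitian score $Y_k$. The step is *admissible* if

$$\operatorname{tr}B_k+t\le1,\qquad|c_k|\le3\mu_k,\qquad\theta\mu_k\le s_k\le8\mu_k,\qquad G_k(B)\preceq(c_k+s_k/4)I .\tag{4}$$

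The users first approximately maximize

$$\mathcal J(R)=\frac1t\Psi(B+tRR^\dagger)-\sum_k\Big[c_k\|R_k\|_F^2+s_k\|R_k-e^{Y_k/2}\|_F^2\Big]\tag{5}$$

over square matrices with $\|R_k\|_F\le1$. They set $Z_k=R_kR_k^\dagger$ and probe $B^+=B+tZ$, obtaining estimates $\hat G_k$. They then update their scores by

$$\psi_k=\frac{\hat G_k-c_kI}{s_k},\qquad\gamma_k=\max\{0,\log\operatorname{tr}e^{Y_k+\psi_k}\},\qquad Y_k\leftarrow Y_k+\psi_k-\gamma_kI .\tag{6}$$

This is exponential learning, except that the users play $Z_k$ in place of $e^{Y_k}$. The *return* of user $k$ in the step is $r_k=\operatorname{tr}[Z_k(G_k(B^+)-c_kI)]$.

**Proposition 2.** *An admissible step can be carried out distributedly with $O(\theta^{-1/2}\log(1/\theta))$ probes so that the following holds. Consider any finite sequence of admissible steps with fixed stiffnesses, started from $Y_k=\log(\delta/m_k)I$ with $0<\delta\le1$. Then there are numbers $\xi_k(n)\ge0$, with $\sum_k\xi_k(n)=O(\theta^3M)$ at each step $n$, such that for every $k$*

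$$\sum_n\big[r_k(n)+\xi_k(n)\big]\ \ge\ \max\Big\{-\delta s_k,\ \ \lambda_{\max}\Big(\sum_n\big[G_k(B^+(n))-c_k(n)I\big]\Big)-s_k\log\frac d\delta\Big\}.\tag{7}$$

Apart from the small errors $\xi_k$, the regret does not grow with the number of steps.

### 3.2 Levelling

By (4), a small stiffness requires a threshold close to $\lambda_{\max}(G_k)$. This is costly if that eigenvalue is far above the marginal value of the user's current covariance. We measure the discrepancy by

$$\operatorname{Exc}(X)=\sum_k\Big(\lambda_{\max}(G_k(X))-\operatorname{tr}[X_kG_k(X)]-2\alpha\mu_k\Big)_+ .$$

The following procedure makes the excess small in comparison with the rate that it gains.

Given $X\in\mathcal X$, set $B=(1-\sigma)X$, probe $B$, and record $\hat\lambda_k=\operatorname{tr}(X_k\hat G_k)$. Let $n_0=\lceil32\log(d/\theta^3)\rceil$. Then perform $J$ phases, each as follows.

1. Probe the current $B$ and set
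$$a_k=\max\{\lambda_{\max}(\hat G_k)-\hat\lambda_k,\ \alpha\mu_k\},\qquad c_k=\hat\lambda_k+a_k/2,\qquad s_k=4a_k .$$
2. Starting from fresh scores with $\delta=\theta^3$, take $n_0$ implicit steps of mass $t=2\theta/n_0$. Replace $B$ by $B^+$ after each step.

At the end, $B=(1-\sigma)X+U$ with $U\succeq0$ and $\operatorname{tr}U_k\le\sigma$. The output is the profile $X^+\in\mathcal X$ given by $X_k^+=(1-\operatorname{tr}U_k)X_k+U_k$.

**Proposition 3.** *All these steps are admissible, and*

$$2\theta\operatorname{Exc}(X^+)\le\Psi(X^+)-\Psi(X)+O(\theta^3M).$$

### 3.3 Momentum

Given $X\in\mathcal X$, probe $X$ and take one implicit step with

$$B=(1-\theta)X,\qquad t=\theta,\qquad c_k=\lambda_{\max}(\hat G_k)-3\alpha\mu_k,\qquad s_k=16\alpha\mu_k .$$

These steps have their own scores, which are initialized with $\delta=1$ and kept throughout the epoch. Unused power is returned to $X$, so the output is $X'_k=B_k^++\theta(1-\operatorname{tr}Z_k)X_k$. Note that $X'\in\mathcal X$.

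**Proposition 4.** *The momentum step is admissible, and for every $Q\in\mathcal X$,*

$$\operatorname{tr}[\Omega(B^+)^{-1}\Omega(Q)]-m_0\le\frac{1-\theta}{\theta}\big[\Psi(X')-\Psi(X)\big]+\operatorname{Exc}(X)+\sum_k\Big(\operatorname{tr}[Q_k(G_k(B^+)-c_kI)]-r_k\Big).$$

An epoch starts from $X(1)=Q^0$ and has $T=\lceil8/\theta\rceil$ iterations. Iteration $n$ applies levelling to $X(n)$ and then a momentum step to the result, which gives $X(n+1)$. The next anchor is

$$Q^1=\frac1T\sum_{n=1}^T\frac{Q^0+X(n+1)}2 .\tag{8}$$

*Proof of Theorem 1.* Let $\Omega_n=\Omega(B^+)$ for the momentum step of iteration $n$. Sum Proposition 4 over the epoch. Since $1-\theta\ge1/2$, Proposition 3 bounds each excess by $(1-\theta)/\theta$ times the gain of the preceding levelling, plus $O(\theta^2M)$. The values of $\Psi$ then telescope to at most $\operatorname{loss}(Q^0)$.

By (7), the last terms in Proposition 4 add up to at most $16\alpha M\log d+O(T\theta^3M)$. Dividing by $T$, we get for every $Q\in\mathcal X$

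$$\frac1T\sum_n\operatorname{tr}[\Omega_n^{-1}\Omega(Q)]-m_0\le\frac18\operatorname{loss}(Q^0)+\varepsilon_1M,\qquad\varepsilon_1=O(\theta^2J\log2d).\tag{9}$$

For $c_0$ small enough, $\varepsilon_1\le\varepsilon/48$.

We now use three facts. First, $\Omega(Q)=\frac12W(Q^0)+\frac12W(Q)$. Second, $\log u\le u-1$ gives

$$\operatorname{tr}[\Omega_n^{-1}W(Q^0)]-m_0\ge\Phi(Q^0)-\log\det\Omega_n .$$

Third, $W(Q^1)\succeq T^{-1}\sum_n\Omega_n$. By operator convexity of the inverse and concavity of $\log\det$, this implies

$$W(Q^1)^{-1}\preceq\frac1T\sum_n\Omega_n^{-1},\qquad\Phi(Q^1)\ge\frac1T\sum_n\log\det\Omega_n .$$

Multiplying (9) by two and maximizing over $Q$, we obtain

$$\operatorname{gap}(Q^1)\le\Phi(Q^1)-\Phi(Q^0)+\tfrac14\operatorname{loss}(Q^0)+2\varepsilon_1M .$$

Let $\mathcal L=\operatorname{gap}+\operatorname{loss}$, so that $\operatorname{loss}\le\mathcal L/2$. With (2), the last inequality yields

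$$\mathcal L(Q^1)\le\tfrac54\operatorname{loss}(Q^0)+\tfrac\varepsilon8\big(m_0+\operatorname{gap}(Q^0)\big)\le\tfrac34\mathcal L(Q^0)+\tfrac\varepsilon8m_0 .$$

Take $Q_k=I/m_k$ as the first anchor. Then $W(Q')\preceq d\,W(Q)$ for all $Q'\in\mathcal X$, so initially $\mathcal L\le2dm_0$. After $O(\Lambda)$ epochs, $\mathcal L\le\varepsilon m_0$.

Each epoch has $O(1/\theta)$ iterations, each iteration has $O(\Lambda^2)$ implicit steps, and each step takes $O(\theta^{-1/2}\Lambda)$ probes. The total is $O(\theta^{-3/2}\Lambda^4)=O(\varepsilon^{-3/4}\Lambda^{11/2})$ probes. □

## 4 The limits of gradient feedback

Our second main result shows that the cost of the implicit steps cannot be avoided.

**Theorem 5.** *There are absolute constants $c',C>0$ with the following property. Let $0<\varepsilon\le2^{-25}$ and $0<\zeta\le1$, and let $D\ge0$ be an integer. Then there are dimensions*

$$K,\ m_0,\ d\ \le\ \Big(\frac{D+1}{\varepsilon\zeta}\Big)^C$$

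*such that the following holds for every gradient feedback protocol, possibly randomized and centralized, that uses at most $c'(D+1)\varepsilon^{-3/4}$ slots. There are a channel of these dimensions and feedback obeying* (A1) *and* (A2) *for which the output has $\operatorname{loss}(Q)>\varepsilon m_0$ with probability at least $1/2$.*

*Remark.* Take $\zeta=\varepsilon^4$, fix $D$ and let $\varepsilon\to0$. Then Theorem 1 applies to these channels with $\Lambda=O(\log(1/\varepsilon))$, and the two bounds agree up to a power of $\log(1/\varepsilon)$.

### 4.1 A chain of hidden gates

The hard instance has $N$ groups of users, which must pass an imbalance along a line. Each group can pass it on only after finding a hidden beam, and this takes about $\sqrt N$ successive observations. The search for the next beam cannot begin until then.

Fix an integer $p\ge2$ and put

$$N=p^2,\qquad\eta=\min\{\zeta/40,\ 2^{-23}p^{-4}\},\qquad\omega=1/\lceil p/\eta\rceil .$$

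For each group $i=1,\dots,N$, choose orthonormal *hidden vectors* $e_{i,0},\dots,e_{i,2p}\in\mathbb C^d$. Define

$$h_{i,1}=\frac{e_{i,0}}{\sqrt p}-e_{i,1},\qquad h_{i,j}=e_{i,j-1}-e_{i,j}\quad(2\le j\le2p),\qquad v_i=\frac1{\sqrt p}\sum_{j=p+1}^{2p}e_{i,j},$$

and let $P_i=\sum_jh_{i,j}h_{i,j}^\dagger$. Then $P_i\preceq4I$.

For $d\times d$ matrices $S_1,\dots,S_N\succeq0$, set $\tau_i=\operatorname{tr}S_i$ and

$$a_i=e_{i,0}^\dagger S_ie_{i,0},\qquad b_i=2\operatorname{Re}(e_{i,0}^\dagger S_iv_i)-v_i^\dagger S_iv_i,\qquad x_i=b_{i-1}-a_i ,$$

with the conventions $\tau_0=\tau_N$ and $b_0=\tau_1/3$. One may think of $a_i$ as the imbalance that group $i$ absorbs and of $b_i$ as the imbalance that it passes on.

For every $i$, introduce the following *blocks*, each with a weight and a load.

| Block | Weight | Load |
|---|---|---|
| link $(i,\pm)$ | $1/(4N)$ each | $(\tau_{i-1}+\tau_i)/2\pm x_i/4$ |
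| gate $(i,0)$ | $(1-2p\omega)/(2N)$ | $\tau_i-\operatorname{tr}(P_iS_i)/4$ |
| gate $(i,j)$, $1\le j\le2p$ | $\omega/(2N)$ | $\tau_i-\operatorname{tr}(P_iS_i)/4+h_{i,j}^\dagger S_ih_{i,j}/(4\omega)$ |

Write $w_\beta$ and $\ell_\beta(S)=\sum_i\operatorname{tr}(E_{\beta i}S_i)$ for the weight and load of block $\beta$. Since $a_i\le\tau_i$, $|b_i|\le2\tau_i$ and $P_i\preceq4I$, all the matrices $E_{\beta i}$ are positive semidefinite. Moreover,

$$\sum_\beta w_\beta=1,\qquad\sum_\beta w_\beta E_{\beta i}=I/N .\tag{10}$$

The objective of this auxiliary problem is

$$f(S)=\sum_\beta w_\beta\log(1+\ell_\beta(S)),\qquad\text{with}\qquad\nabla_if(S)=\sum_\beta\frac{w_\beta E_{\beta i}}{1+\ell_\beta(S)} .$$

We need two facts about it, both proved in Appendix B. The first says that a good profile must use the first hidden vector of the last group.

**Lemma 6.** *Some $S^*$ with all traces equal to one has $f(S^*)=\log2$. If $\sum_i\tau_i\le N$ and $a_N\le1/12$, then $f(S)\le\log2-2^{-20}p^{-4}+\eta$.*

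The second says that the hidden vectors can only be found in order. Give $e_{i,j}$ and $h_{i,j}$ the *level*

$$(i-1)(p+2)+1+\min\{j,p+1\},$$

and give $x_i$ the level of $e_{i,0}$. For $l\ge1$, define $\ell^l_\beta$ and $f^l$ by replacing every $x_i$ and $h_{i,j}$ of level greater than $l$ by zero, including inside $P_i$. The function $f^l$ involves only hidden vectors of level at most $l$.

**Lemma 7.** *Suppose that $\sum_i\tau_i\le N$ and that $e_{i,j}^\dagger S_ie_{i,j}\le\omega^2/N$ for all hidden vectors of level at least $l$. Then $|\ell_\beta(S)-\ell^l_\beta(S)|\le\eta$ for every $\beta$, and $\|\nabla_if(S)-\nabla_if^l(S)\|\le2\eta/N$ for every $i$.*

### 4.2 Realization as a multiple access channel

*Proof of Theorem 5.* Let $p=\lfloor(2^{21}\varepsilon)^{-1/4}\rfloor\ge2$. We show that $(D+1)p^3$ slots do not suffice when all feedback has the maximal delay.

*The channel.* Draw the $N$ frames of hidden vectors independently and uniformly. Let $m_0=4Nd/\omega$, and assign $n_\beta=w_\beta m_0$ receive antennas to block $\beta$. Each $n_\beta$ is an integer and is at least $d$.

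Each group has $L$ users, so $K=NL$. The channel $H_k$ of a user in group $i$ is obtained by stacking the matrices

$$\sqrt{n_\beta/L}\ \,U_{\beta k}E_{\beta i}^{1/2},$$

where the $U_{\beta k}:\mathbb C^d\to\mathbb C^{n_\beta}$ are independent Haar isometries.

Let $Q$ be a profile with traces at most one that is independent of these isometries, and let $S_i$ be its average over group $i$. The mean of $W(Q)$ over the isometries is

$$\bar W=\bigoplus_\beta(1+\ell_\beta(S))I_{n_\beta}.$$

By (10), $\|H_kQ_kH_k^\dagger\|_F\le m_0/L$. Independence and Chebyshev's inequality give

$$\Pr\big(\|W(Q)-\bar W\|_F>\eta\big)\le\frac{Nm_0^2}{L\eta^2}.\tag{11}$$

Both matrices dominate $I$. Outside the event in (11), each of them is therefore at most $1+\eta$ times the other. Also, $H_k^\dagger\bar W^{-1}H_k=(m_0/L)\nabla_if(S)$ holds exactly. Hence

$$|\Phi(Q)-m_0f(S)|\le\eta m_0,\qquad\Big\|V_k(Q)-\frac{m_0}L\nabla_if(S)\Big\|\le\eta\|V_k(Q)\| .\tag{12}$$

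*A simulated run.* Let $l(n)=\lceil n/(D+1)\rceil$. In response to slot $n$, give each user of group $i$ the estimate

$$\hat V_k(n)=\frac{m_0}L\nabla_if^{l(n)}(S(n)).\tag{13}$$

These answers do not involve the isometries, so (11) applies to every profile in the run.

By induction, $S(n)$ depends only on the protocol's randomness and on hidden vectors of level less than $l(n)$. Conditionally on these, each remaining hidden vector is uniform on the unit sphere of a subspace of dimension at least $d-2p$. For such a vector, Markov's inequality and $\tau_i\le N$ give

$$\Pr\big(e_{i,j}^\dagger S_i(n)e_{i,j}>\omega^2/N\big)\le\frac{N^2}{(d-2p)\,\omega^2}.\tag{14}$$

The output depends only on levels up to $p^3$, whereas $e_{N,0}$ has level $(p^2-1)(p+2)+1>p^3$. Thus (14) also applies to the output and $e_{N,0}$.

Choose $d$ so that all the events in (14) have total probability at most $1/4$. Then choose $L$ so that the same holds for the events in (11), taken over all slots, the output, and the profile in which group $i$ uses $S_i^*$. The resulting dimensions are polynomial in $(D+1)/(\varepsilon\zeta)$. Suppose that none of these events occurs.

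*The answers are admissible.* The link loads are at most $2$, and the two blocks of link $i$ satisfy $E_{(i,+)i}+E_{(i,-)i}=I$. Hence $\nabla_if\succeq I/(12N)$. By Lemma 7 and (12), the relative error of (13) is at most $\eta+24\eta(1+\eta)\le\zeta$.

*The output is poor.* Lemma 6 and (12) give

$$\operatorname{loss}(Q)\ge(2^{-20}p^{-4}-3\eta)\,m_0>2^{-21}p^{-4}m_0\ge\varepsilon m_0 .$$

Finally, let the actual feedback be (13) whenever this satisfies (A1), and the exact gradient otherwise. With probability at least $1/2$, the actual run coincides with the simulated one and fails. By averaging, some fixed channel makes the protocol fail with probability at least $1/2$. □

## 5 Algorithm and an application

### 5.1 Algorithmic implementation

From the point of view of one user, the protocol of Theorem 1 is as follows.

**Algorithm 1** Implicit matrix exponential learning

1. Set $Q_k^0\leftarrow I/m_k$.
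2. **Repeat** for $O(\Lambda)$ epochs:
   - Probe the anchor and set $\mu_k\leftarrow2\|\hat V_k\|$ and $X_k\leftarrow Q_k^0$.
   - Reset the momentum score to $-\log(m_k)I$.
   - Perform $\lceil8/\theta\rceil$ iterations, each consisting of levelling (Section 3.2) followed by a momentum step (Section 3.3).
   - Replace the anchor by the average (8).
3. **Return** $Q_k^0$.

*Remark.* The schedule depends only on $\varepsilon$, $d$ and $D$, and every probe respects the power constraints. Given its feedback, a user performs only standard operations on $m_k\times m_k$ matrices. The guarantee concerns the returned profile. The constants are large, and we make no claim about practical speed.

### 5.2 Quantum state tomography

Given nonzero $d\times d$ matrices $F_1,\dots,F_m\succeq0$, maximum-likelihood tomography maximizes $\frac1m\sum_j\log\operatorname{tr}(F_j\rho)$ over density matrices $\rho$. The multiplicative algorithm reaches accuracy $\varepsilon$ with $O(\varepsilon^{-1}\log d)$ gradients [9, 10].

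**Corollary 8.** *With relative gradient error at most $c\,\varepsilon^3/\Lambda^6$, accuracy $\varepsilon\le1$ is attained with $O(\varepsilon^{-3/4}\Lambda^6)$ gradient evaluations. For $\varepsilon\le2^{-25}$ and adversarial relative error $\zeta\in(0,1]$, any method that sees only gradients and succeeds with probability greater than $1/2$ needs $\Omega(\varepsilon^{-3/4})$ evaluations on instances of size polynomial in $1/(\varepsilon\zeta)$.*

*Proof.* For the upper bound, take $K=1$, $m_0=m$ and $W(\rho)=\operatorname{diag}(\operatorname{tr}F_j\rho)$. This map has the form $\sum_rH_r\rho H_r^\dagger$. The proof of Theorem 1 uses the noise term $I$ only to ensure invertibility, which now holds because all anchors are positive definite. In Lemma 9 below, one concatenates all the matrices $H_rR$. Nothing else changes.

For the lower bound, let $\rho$ be a density matrix on $\mathbb C^{Nd}$ with diagonal blocks $S_i/N$. Each $1+\ell_\beta(S)=\operatorname{tr}\rho+\ell_\beta(S)$ is a positive linear functional of $\rho$. Repeating it $n_\beta$ times makes $f$ an average log-likelihood. Its gradient is

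$$N\bigoplus_i\nabla_if+\sum_\beta\frac{w_\beta}{1+\ell_\beta}\,I,$$

which has norm at least one because its inner product with $\rho$ equals one. By Lemma 7, truncation changes this gradient by at most $3\eta\le\zeta$. The simulated run, (14) and Lemma 6 now apply as before. □

## 6 Conclusions

Users who share a clock and receive sufficiently accurate gradients can reach a given accuracy per receive antenna in a time that is independent of their number, of the size of the receive array, and of the channel. Up to logarithms, this time is $(D+1)\varepsilon^{-3/4}$. Under adversarial feedback errors that are polynomially small in $\varepsilon$, any smaller exponent must be paid for by a polynomial dependence on the size of the system.

We do not know whether the lower bound persists for exact gradients, or for users who process their own channel matrices and the receiver's broadcast separately. The optimal dimension-free rate under large unbiased noise and independent clocks, as in [4], is also not settled here.

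## A Appendix: Analysis of implicit exponential learning

We begin with the convexity property behind the implicit step. Let $\|R\|_\mu^2=\sum_k\mu_k\|R_k\|_F^2$.

**Lemma 9.** *For an admissible step, the second derivative of $-\mathcal J$ in any direction $R'$ lies between $\theta\|R'\|_\mu^2$ and $28\|R'\|_\mu^2$.*

*Proof.* Let $A=\sqrt{t/2}\;\Omega(B)^{-1/2}[H_1R_1\ \cdots\ H_KR_K]$. This matrix is linear in $R$, and

$$\|A\|_F^2=t\sum_k\operatorname{tr}[R_k^\dagger G_k(B)R_k]\le t\|R\|_\mu^2 .$$

Up to an affine function of $R$,

$$-\mathcal J(R)=\frac1t\Big[\|A\|_F^2-\log\det(I+AA^\dagger)\Big]+\sum_k\operatorname{tr}\big[R_k^\dagger\big((c_k+s_k)I-G_k(B)\big)R_k\big].$$

Put $\Gamma=(I+AA^\dagger)^{-1}$. The second derivative of the first bracket in a direction $A'$ is

$$2\operatorname{tr}[(I-\Gamma)A'A'^\dagger]+\big\|\Gamma^{1/2}(A'A^\dagger+AA'^\dagger)\Gamma^{1/2}\big\|_F^2 .$$

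It lies in $[0,6\|A'\|_F^2]$, because $0\preceq\Gamma\preceq I$ and $\|\Gamma^{1/2}A\|\le1$. By (4), the eigenvalues of $(c_k+s_k)I-G_k(B)$ lie in $[3\theta\mu_k/4,\ 11\mu_k]$. Adding the two contributions proves the claim. □

*Proof of Proposition 2.* *Solving (5).* Let $g=-\mathcal J$, and let $g^*=g(w^*)$ be its minimum over the product of the unit balls. Gradients and projections are taken in the norm $\|\cdot\|_\mu$. The $k$th block of $\nabla g$ is

$$-\frac2{\mu_k}\Big[\big(G_k(B+tRR^\dagger)-c_kI\big)R_k-s_k\big(R_k-e^{Y_k/2}\big)\Big].$$

User $k$ can estimate this block from one probe. The inner product of the estimation error with any difference of feasible points is at most $4\zeta M$ in absolute value.

We use Nesterov's method, whose stability under such errors is known [19]. Starting from $u_0=w_0$, set $\chi_i=2/(i+2)$ and

$$v_i=(1-\chi_i)u_i+\chi_iw_i,\qquad w_{i+1}=\operatorname{Proj}\Big(w_i-\frac{i+1}{56}\hat\nabla g(v_i)\Big),\qquad u_{i+1}=(1-\chi_i)u_i+\chi_iw_{i+1}.$$

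All of these operations separate across users. Let $\epsilon_i=g(u_i)-g^*-4\zeta M$. Smoothness, convexity and the projection inequality give

$$\epsilon_{i+1}\le(1-\chi_i)\epsilon_i+\frac{28\chi_i}{i+1}\big(\|w_i-w^*\|_\mu^2-\|w_{i+1}-w^*\|_\mu^2\big).$$

Multiplying by $(i+1)(i+2)$ and summing yields $\epsilon_n\le56\|w_0-w^*\|_\mu^2/n^2$.

Start from zero and restart every $\lceil\sqrt{224/\theta}\rceil$ iterations. The first run gives $g-g^*=O(M)$. By strong convexity, each later run halves this error and adds at most $4\zeta M$. After $O(\log(1/\theta))$ runs, we have a point $R$ with $g(R)-g^*=O(\theta^6M)$.

For any feasible $R'$, apply smoothness to the inequality $g^*\le g(R+\theta^3(R'-R))$. Since $\|R'-R\|^2_\mu\le4M$, this shows that the directional derivative satisfies

$$\mathrm d\mathcal J(R)[R'-R]\le O(\theta^3M).\tag{15}$$

*One score update.* For each user, define

$$q_k(R_k')=\operatorname{tr}(R_k'^\dagger\psi_kR_k')-\|R_k'-e^{Y_k/2}\|_F^2 .$$

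By (3) and (4), $\psi_k\preceq(1/4+\zeta/\theta)I\preceq I/2$, so $q_k$ is concave. Let $q_k^*$ be its maximum on the unit ball, and let $\phi_k\ge0$ be the maximum of $\mathrm dq_k(R_k)[R_k'-R_k]$ on that ball. Concavity gives

$$q_k^*\le q_k(R_k)+\phi_k\le\operatorname{tr}(Z_k\psi_k)+\phi_k .\tag{16}$$

The derivatives of $\sum_ks_kq_k$ and $\mathcal J$ at $R$ differ only through the feedback error. Hence (15) implies $\sum_ks_k\phi_k=O(\theta^3M)$.

We use the Golden–Thompson inequality $\operatorname{tr}e^{A+A'}\le\operatorname{tr}(e^Ae^{A'})$ for Hermitian matrices [20], together with $e^u\le1/(1-u)$ for $u<1$. For every $\gamma\ge0$,

$$\begin{aligned}\gamma+\operatorname{tr}e^{Y_k+\psi_k-\gamma I}&\le\gamma+\operatorname{tr}\big[e^{Y_k}((1+\gamma)I-\psi_k)^{-1}\big]\\&=\operatorname{tr}e^{Y_k}+\max_{R_k'}\big[q_k(R_k')+\gamma(1-\|R_k'\|_F^2)\big].\end{aligned}$$

The equality follows by completing the square, the maximum being over all matrices.

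The left side is minimized at the value $\gamma_k$ in (6). By Lagrange duality for the concave function $q_k$, the minimum of the right side is $\operatorname{tr}e^{Y_k}+q_k^*$. Thus the updated score satisfies

$$\gamma_k+\operatorname{tr}e^{Y_k^{\rm new}}\le\operatorname{tr}e^{Y_k}+q_k^* .$$

*Summation.* Let $Y_k^{\rm end}$ be the final score. Telescoping gives

$$0\le\sum_n\gamma_k(n)+\operatorname{tr}e^{Y_k^{\rm end}}\le\delta+\sum_nq_k^*(n).$$

In particular, $\sum_nq_k^*(n)\ge-\delta$. Since $\lambda_{\max}(Y)\le\operatorname{tr}e^Y-1$ and $\delta\le1$, we also get

$$\lambda_{\max}\Big(\sum_n\psi_k(n)\Big)=\lambda_{\max}(Y_k^{\rm end})+\sum_n\gamma_k(n)+\log\frac{m_k}\delta\le\sum_nq_k^*(n)+\log\frac d\delta .$$

Multiply these two bounds by $s_k$, apply (16), and replace $\hat G_k$ by $G_k$. This gives (7) with $\xi_k=s_k\phi_k+2\zeta\mu_k$. □

*Proof of Proposition 3.* We have $\alpha\mu_k\le a_k\le2\mu_k$. At the start of a phase,

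$$G_k(B)\preceq(c_k+a_k/2+\zeta\mu_k)I\preceq(c_k+s_k/4)I .$$

The base only increases, so this remains true throughout the phase. The total mass added is at most $Jn_0t=\sigma$. Hence all steps are admissible.

Let $B^0=(1-\sigma)X$, let $B^1=B^0+U$ be the final base, and put $\lambda_k=\operatorname{tr}[X_kG_k(B^0)]$. For each phase, define

$$\pi_k=\frac1{n_0}\Big(\delta s_k+\sum_n[r_k(n)+\xi_k(n)]\Big),$$

which is nonnegative by (7). Let $\Pi_k$ be the sum of $\pi_k$ over the phases, and put $\Pi=\sum_k\Pi_k$ and $u=\sum_k\mu_k\operatorname{tr}U_k$.

*The top eigenvalue.* The gradients decrease during a phase. By (7) and the choice of $n_0$, at the end of the phase we have

$$\lambda_{\max}(G_k(B))\le\hat\lambda_k+\tfrac58a_k+\pi_k .$$

The next value of $a_k$ is therefore at most $\max\{\alpha\mu_k,\frac34a_k\}+\pi_k$. Since $2(3/4)^J\le\alpha$ and $X^+\succeq B^1$, induction over the phases gives

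$$\lambda_{\max}(G_k(X^+))\le\lambda_k+(\alpha+\zeta)\mu_k+\Pi_k .\tag{17}$$

*The value of the current covariance.* Let $\kappa_k=\operatorname{tr}[X_k(G_k(B^0)-G_k(B^1))]\ge0$. We have $X^+\succeq(1-\sigma)X$ and $B^1\succeq(1-\sigma)X^+$. By (3),

$$\operatorname{tr}[X_k^+G_k(X^+)]\ge(1-\sigma)^2\operatorname{tr}[X_kG_k(B^1)]\ge\lambda_k-\kappa_k-2\sigma\mu_k .$$

Moreover,

$$(1-\sigma)\sum_k\kappa_k\le\operatorname{tr}\big[\Omega(B^0)\big(\Omega(B^0)^{-1}-\Omega(B^1)^{-1}\big)\big]=\langle G(B^1),U\rangle\le u .$$

Together with (17) and $\zeta+2\sigma\le\alpha$, this proves

$$\operatorname{Exc}(X^+)\le\Pi+2u .\tag{18}$$

*The gain.* Number the steps of all phases consecutively, and let $U(n)$ be the matrix added up to and including step $n$. Since $B^+(n)\succeq(1-\sigma)(X+U(n))$, (3) gives

$$G_k(X+U(n))\succeq G_k(B^+(n))-\sigma\mu_kI .$$

Apply concavity to each increment and use $c_k\ge\lambda_k+(\alpha/2-\zeta)\mu_k$. Since $\sigma+\zeta\le\alpha/4$, we get

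$$\Psi(X+U)-\Psi(X)\ge t\sum_{n,k}r_k(n)+\sum_k\big(\lambda_k+\alpha\mu_k/4\big)\operatorname{tr}U_k .$$

Concavity at $X^+\succeq B^0$ gives $\Psi(X+U)-\Psi(X^+)\le\sum_k\lambda_k\operatorname{tr}U_k$. By the definition of $\pi_k$, we also have $t\sum_{n,k}r_k(n)\ge2\theta\Pi-O(\theta^3M)$. Therefore

$$\Psi(X^+)-\Psi(X)\ge2\theta\Pi+\alpha u/4-O(\theta^3M).$$

Since $\alpha/4\ge4\theta$, the proposition follows from (18). □

*Proof of Proposition 4.* Write

$$\nu_k=\lambda_{\max}(G_k(X)),\qquad\lambda_k=\operatorname{tr}[X_kG_k(X)],\qquad\beta_k=\operatorname{tr}[X_kG_k(B^+)],\qquad\iota_k=1-\operatorname{tr}Z_k .$$

By (3), $G_k(B)\preceq(\nu_k+2\theta\mu_k)I\preceq(c_k+4\alpha\mu_k)I$, so the step is admissible.

Let $\Delta=I-\Omega(X)^{1/2}\Omega(B^+)^{-1}\Omega(X)^{1/2}$. Its eigenvalues lie in $[-1/2,1)$, an interval on which $-\log(1-u)\ge u+u^2/3$. Hence

$$\langle G(B^+),B^+-X\rangle=\operatorname{tr}\Delta\le\Psi(B^+)-\Psi(X)-\tfrac13\|\Delta\|_F^2 .\tag{19}$$

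Since $B^+\succeq(1-\theta)X'$, concavity and (3) give

$$\Psi(X')-\Psi(B^+)\ge\theta(1-\theta)\sum_k\iota_k\beta_k .\tag{20}$$

Let $\mathcal R$ be the last sum in the statement. The left side of the statement equals $\langle G(B^+),Q-B^+\rangle$. Since $Z-B^+=\frac{1-\theta}\theta(B^+-X)$, it can be written as

$$\mathcal R+\sum_k\iota_kc_k+\frac{1-\theta}\theta\langle G(B^+),B^+-X\rangle .$$

By (19), (20), $0\le\iota_k\le1$ and $\theta\le1/4$, this is at most

$$\mathcal R+\frac{1-\theta}\theta\big[\Psi(X')-\Psi(X)\big]+\sum_k(c_k-\beta_k+2\theta\mu_k)_+-\frac{\|\Delta\|_F^2}{4\theta}.\tag{21}$$

The definition of $c_k$ and the inequality $\alpha\ge4\theta$ give

$$c_k-\beta_k+2\theta\mu_k\le(\nu_k-\lambda_k-2\alpha\mu_k)+(\lambda_k-\beta_k-\theta\mu_k).$$

The positive parts of the first terms add up to $\operatorname{Exc}(X)$. The second term is at most $(\lambda_k-\beta_k)^2/(4\theta\mu_k)$.

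To bound these squares, put $C_k=\frac12\Omega(X)^{-1/2}H_kX_kH_k^\dagger\Omega(X)^{-1/2}$. Then $\sum_kC_k\preceq I$, $\operatorname{tr}C_k\le\mu_k$ and $\lambda_k-\beta_k=\operatorname{tr}(C_k\Delta)$. By the Cauchy–Schwarz inequality,

$$\sum_k\frac{(\lambda_k-\beta_k)^2}{\mu_k}\le\sum_k\operatorname{tr}(C_k\Delta^2)\le\|\Delta\|_F^2 .$$

So the last two terms of (21) add up to at most $\operatorname{Exc}(X)$. □

## B Properties of the hard instance

*Proof of Lemma 6.* By telescoping,

$$e_{i,0}-v_i=p^{-1/2}\sum_{j=p+1}^{2p}\sum_{j'\le j}h_{i,j'} .$$

This is a combination of the $2p$ vectors $h_{i,j'}$ with coefficients in $[0,\sqrt p]$. By the Cauchy–Schwarz inequality,

$$0\le a_i-b_i=(e_{i,0}-v_i)^\dagger S_i(e_{i,0}-v_i)\le2p^2\operatorname{tr}(P_iS_i).\tag{22}$$

Let $S_i^*$ be the projector onto $\sqrt p\,e_{i,0}+\sum_{j\ge1}e_{i,j}$. This vector is orthogonal to every $h_{i,j}$, and it gives $a_i=b_i=1/3$. All loads are then equal to one, so $f(S^*)=\log2$.

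For the second claim, let $\varphi(u)=u-\log(1+u)\ge0$. The weighted mean load is at most one by (10), so

$$\log2-f(S)\ge\sum_\beta w_\beta\,\varphi\Big(\frac{\ell_\beta-1}2\Big).$$

The gate blocks of group $i$ have total weight $1/(2N)$ and mean load $\tau_i$. If $|\tau_i-1|>1/2$ for some $i$, Jensen's inequality bounds their contribution below by $\varphi(1/4)/(2N)$, which is enough. We may therefore assume that $\tau_i\in[1/2,3/2]$ for all $i$.

The link loads are then at most $3$, and $\varphi''\ge1/4$ on the corresponding range. Thus link $i$ contributes at least $x_i^2/(1024N)$.

Next, $\varphi(u)\ge u/2-1/4$. Hence gate block $(i,j)$, with $j\ge1$, contributes at least

$$\frac\omega{2N}\Big(\frac{h_{i,j}^\dagger S_ih_{i,j}}{16\omega}-\frac12\Big).$$

Summing and using (22), $p^2=N$ and $p\omega\le\eta$, we obtain

$$\log2-f(S)\ge\frac1{1024N}\sum_ix_i^2+\frac1{64N^2}\sum_i(a_i-b_i)-\eta .$$

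Finally,

$$\sum_{i\le N}x_i+\sum_{i<N}(a_i-b_i)=\frac{\tau_1}3-a_N\ge\frac1{12}.$$

One of these two sums is at least $1/24$. If it is the first, then $\sum_ix_i^2\ge1/(576N)$. In either case, $\log2-f(S)\ge2^{-20}N^{-2}-\eta$. □

*Proof of Lemma 7.* Put $\kappa=\omega^2/N$. A deleted $h_{i,j}$ involves only hidden vectors of level at least $l$, so $h_{i,j}^\dagger S_ih_{i,j}\le4\kappa$. Each gate load therefore changes by at most $2p\kappa+\kappa/\omega\le\eta$.

If $x_i$ is deleted, then $i\ge2$, and $e_{i,0}$ and all the vectors in $v_{i-1}$ have level at least $l$. Hence $a_i\le\kappa$ and $v_{i-1}^\dagger S_{i-1}v_{i-1}\le p\kappa$. By the Cauchy–Schwarz inequality,

$$|x_i|\le\kappa+p\kappa+2\sqrt{Np\kappa}\le4\eta .$$

This proves the claim about the loads.

Let $E^l_{\beta i}\succeq0$ be the matrices of the truncated loads. Then

$$\nabla_if-\nabla_if^l=\sum_\beta w_\beta E_{\beta i}\Big(\frac1{1+\ell_\beta}-\frac1{1+\ell^l_\beta}\Big)+\sum_\beta\frac{w_\beta(E_{\beta i}-E^l_{\beta i})}{1+\ell^l_\beta}.$$

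By (10), the first sum has norm at most $\eta/N$.

In the second sum, the two blocks of a deleted link have equal truncated loads, so their contributions cancel. A gate block whose vector is deleted has the same truncated load as block $(i,0)$. Let $P_i'\preceq4I$ be the sum of the deleted matrices $h_{i,j}h_{i,j}^\dagger$, and let $\bar z_i$ be the weighted mean of $1/(1+\ell^l_\beta)$ over the gate blocks of group $i$. The second sum equals

$$\frac{P_i'}{8N}\Big(\frac1{1+\ell^l_{(i,0)}}-\bar z_i\Big).$$

Block $(i,0)$ carries all but a fraction $2p\omega$ of the gate's weight, so the scalar factor is at most $2p\omega$ in absolute value. The second sum thus has norm at most $p\omega/N\le\eta/N$. □
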